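# Online Convex Optimization with Sparse, Low-Rank and Other Structured Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convexity reduces the regret of online convex optimization (OCO) to $O(\log T)$, but the standard algorithms for this rate output dense, full-rank decisions even when the comparator is sparse or of low rank. In this paper, we determine how much of the comparator's structure the decisions can keep. The comparator lies in an arbitrary compact set $\mathcal U$, which need not be convex and is accessed through Euclidean projections. Each decision must be the average of $p$ points of $\mathcal U$, and the learner observes one gradient per round. For losses with condition number $\kappa$, we show that the threshold is exactly $p=\kappa$. If $p>\kappa$, averaging $p$ randomly perturbed projections attains $O(\log T)$ expected regret on every $\mathcal U$, with a constant governed by a Gaussian width. With more projections, the bound becomes dimension-free, and it is minimax optimal once $p\ge2\kappa$. If $p=\kappa$, the regret is of order $\sqrt T$ up to width factors, and if $p<\kappa$, it can be linear. The analysis bounds both the bias and the instability of a perturbed projection by its own standard deviation, so that the gain from averaging pays for them.

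## 1 Introduction

Online convex optimization (OCO) models sequential prediction as a game of $T$ rounds. In round $t$, the learner submits $x_t\in\mathbb R^d$, pays $f_t(x_t)$ for a convex loss $f_t$, and receives $g_t=\nabla f_t(x_t)$. It is compared with the best point of a set $\mathcal U$ through the regret

$$
\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal U}\sum_{t=1}^T f_t(u).
$$

In many applications, $\mathcal U$ is a nonconvex family of simple objects, such as sparse vectors, low-rank matrices or matchings. We call its elements *atoms*. Atoms are cheap to store and deploy, and we would like the decisions to be nearly as simple. We therefore require

$$
x_t\in\mathcal X_p=\Big\{\tfrac1p(u_1+\dots+u_p)\ :\ u_1,\dots,u_p\in\mathcal U\Big\}
$$

for an integer $p$ that does not grow with $T$. Thus, the decisions are $ps$-sparse if the atoms are $s$-sparse, and have rank at most $pr$ if the atoms have rank $r$.

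General-purpose algorithms give up either this structure or the fast rate. Online gradient descent (OGD) has logarithmic regret for strongly convex losses (Hazan et al., 2007), but moves freely in the convex hull of $\mathcal U$. Projection-free methods build their decisions from atoms, but both the number of atoms and the regret bounds grow polynomially with $T$ (Hazan and Kale, 2012; Hazan and Minasyan, 2020). Nonconvex follow-the-perturbed-leader plays a single atom (Agarwal et al., 2019; Suggala and Netrapalli, 2020). However, its regret is of order $\sqrt T$, and it minimizes the cumulative loss over $\mathcal U$, which is NP-hard already for sparse least squares.

Offline optimization suggests that the condition number $\kappa$ is the relevant parameter. A single function can be minimized as well as by any $s$-sparse vector with sparsity $O(\kappa s)$ (Axiotis and Sviridenko, 2021, 2022). Those methods are tied to the particular structure, and their authors note that the analysis does not carry over automatically to general atoms. Moreover, every deterministic method fails online (Section 3.1). This leaves the following question: *how many atoms per decision are needed for logarithmic regret, and can they be found with projections onto $\mathcal U$ alone?*

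**Table 1.** Dependence of the (expected) regret on $T$. The first three methods compete with the whole convex hull of $\mathcal U$. LO stands for linear optimization.

| Method | Losses | Atoms per decision | Oracle calls per round | Regret |
|---|---|---|---|---|
| Hazan et al. (2007) | strongly convex | unrestricted | 1 projection onto $\mathrm{conv}\,\mathcal U$ | $O(\log T)$ |
| Kretzu and Garber (2021); Wan and Zhang (2021) | strongly convex | $O(T)$ | $O(1)$ LO on average | $O(T^{2/3})$ |
| Hazan and Minasyan (2020) | smooth | $O(T^{1/3})$ | 1 LO | $O(T^{2/3})$ |
| Suggala and Netrapalli (2020) | Lipschitz, fully observed | 1 | 1 loss minimization over $\mathcal U$ | $O(\sqrt T)$ |
| **Theorem 1** | condition number $\kappa$ | any $p>\kappa$ | $p$ projections onto $\mathcal U$ | $O(\log T)$ |
| **Theorem 2** | condition number $\kappa$ | any $p>\kappa$ | $O(t^2)$ projections onto $\mathcal U$ | $O(\log T)$, dimension-free |
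| **Theorem 3** | condition number $\kappa$ | $p=\kappa$ | unlimited | $\Omega(\sqrt T)$ |
| **Theorem 3** | condition number $\kappa$ | $p<\kappa$ | unlimited | $\Omega(T)$ |

In this paper, we answer the question for all compact sets at once. Our algorithm stores one running average, perturbs it with $p$ independent Gaussian vectors, projects the results onto $\mathcal U$, and submits their mean. A projection onto a nonconvex set is discontinuous, and the usual analysis of such perturbations gives $\sqrt T$ regret. We show that the perturbed projection can be unstable only when its output has a large variance. In exactly that situation, strong convexity makes the mean of the atoms better than a typical atom. For $p>\kappa$, this gain exceeds the sampling error, and the surplus absorbs the instability. To our knowledge, this is the first logarithmic regret bound with a bounded number of atoms and projections per round over a general nonconvex set.

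We further show that additional projections remove all dependence on the geometry of $\mathcal U$. For $p\ge2\kappa$, the regret then matches that of OGD up to a universal constant. Finally, we prove that the condition $p>\kappa$ cannot be weakened, even with unlimited computation. Table 1 compares these results with earlier work.

**Organization.** Section 2 gives the assumptions and discusses related work. Section 3 explains the obstacles and our approach. Section 4 states the algorithms and the theorems, and Section 5 proves them. Section 6 lists the remaining questions.

## 2 Preliminaries and Related Works

We first fix the setting, and then review work on structured solutions and on oracle-based online learning.

### 2.1 Preliminaries

The set $\mathcal U\subset\mathbb R^d$ is compact and has diameter $D>0$ in the Euclidean norm $\|\cdot\|$. The projection oracle returns a nearest atom,

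$$
\Pi_{\mathcal U}[z]\in\arg\min_{u\in\mathcal U}\|u-z\|=\arg\max_{u\in\mathcal U}\big\{\langle z,u\rangle-\tfrac12\|u\|^2\big\}.
$$

The losses are differentiable and are fixed before the game starts. We write $\mathbb E_t$ for expectation conditioned on the first $t-1$ rounds. For a distribution $\nu$ on $\mathcal U$ and independent $u,u'\sim\nu$, let

$$
y(\nu)=\mathbb E\,u,\qquad q(\nu)=\mathbb E\|u\|^2,\qquad V(\nu)=q(\nu)-\|y(\nu)\|^2=\tfrac12\mathbb E\|u-u'\|^2 .
$$

We measure the complexity of $\mathcal U$ by a Gaussian width, as is common in structured recovery (Chandrasekaran et al., 2012).

**Definition 1 (restricted norm and width).** For $v\in\mathbb R^d$, let

$$
\|v\|_{\mathcal U}=\sup_{u\ne u'\in\mathcal U}\frac{\langle v,u-u'\rangle}{\|u-u'\|}.
$$

This is a seminorm, and $\|v\|_{\mathcal U}\le\|v\|$. A *width* of $\mathcal U$ is any $w>0$ with $w^2\ge\mathbb E\|Z\|_{\mathcal U}^2$, where $Z\sim\mathcal N(0,I_d)$.

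**Lemma 1.** *One can always take $w^2=d$. One can also take*

- *$w^2=8\ln|\mathcal U|+2$ if $\mathcal U$ is finite;*
- *$w^2=8s\ln(ed/s)$ if the atoms are $s$-sparse and $2s\le d$;*
- *$w^2=6r(m+n)$ if the atoms are $m\times n$ matrices of rank at most $r$.*

**Assumption 1 (bounded gradients).** There are constants $G_{\mathcal U}\le G$ such that $\|\nabla f_t(x)\|\le G$ and $\|\nabla f_t(x)\|_{\mathcal U}\le G_{\mathcal U}$ for all $t$ and all $x\in\mathcal X_p$.

The choice $G_{\mathcal U}=G$ is always valid. We write $\bar G=\min\{G,\,wG_{\mathcal U}\}$.

**Assumption 2 (curvature).** Each $f_t$ is $\lambda$-strongly convex and $\beta$-smooth on $\mathbb R^d$. The condition number is $\kappa=\beta/\lambda$.

In high dimension, curvature often holds only along structured directions. We also cover this weaker condition.

**Assumption 3 (restricted curvature).** There are $0<\lambda\le\beta$, with $\kappa=\beta/\lambda$, such that for all $t$,

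$$
f_t(u)\ge f_t(x)+\langle\nabla f_t(x),u-x\rangle+\tfrac\lambda2\|u-x\|^2\qquad\text{for all }x\in\mathcal X_p,\ u\in\mathcal U,\tag{1}
$$

and $\langle\nabla f_t(x)-\nabla f_t(x'),x-x'\rangle\le\beta\|x-x'\|^2$ whenever $x,x'\in\mathcal X_p$ differ in one atom.

Either curvature assumption bounds the diameter. Since $\mathcal U\subseteq\mathcal X_p$, we may apply (1) to two atoms in both orders, which gives $\lambda\|u-u'\|^2\le\langle\nabla f_t(u)-\nabla f_t(u'),u-u'\rangle\le2G_{\mathcal U}\|u-u'\|$. Hence

$$
D\le 2G_{\mathcal U}/\lambda.\tag{2}
$$

### 2.2 Algorithms with Structured Solutions

In the offline setting, iterative hard thresholding competes with $s$-sparse vectors using sparsity $O(\kappa^2s)$ (Jain et al., 2014). Axiotis and Sviridenko (2021, 2022) improve this to $O(\kappa s)$. For matrices, they reach accuracy $\epsilon$ with rank $O(r(\kappa+\log(1/\epsilon)))$. Low-rank projections also serve as cheap oracles for offline convex problems (Allen-Zhu et al., 2017; Garber, 2026).

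In the online setting, $\ell_1$-based truncation encourages sparse decisions without bounding their support (Langford et al., 2009). Steinhardt et al. (2014) obtain fast rates for an $\ell_1$-based method under statistical assumptions. Gerchinovitz (2013) and Gaillard and Wintenberger (2018) prove bounds that improve for sparse comparators, but do not restrict the decisions. For the square loss with partially observed features and a blockwise condition number, Kale et al. (2017) obtain $\tilde O(T^{2/3})$ regret with a sparsity that grows with $\log T$.

The gain from averaging under a curved loss is well known for finitely many experts. It underlies the star algorithm (Audibert, 2007), $Q$-aggregation (Dai et al., 2012), and the negative variance terms of van der Hoeven et al. (2022). Closest to our question, Saad and Blanchard (2023) obtain constant regret by combining two experts per round. These methods keep an explicit list of experts and evaluate their losses. In our setting, $\mathcal U$ may be exponentially large or infinite, and the learner sees a single gradient.

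### 2.3 Oracle-based Online Algorithms

With one linear optimization per round, online Frank–Wolfe has $O(T^{3/4})$ regret for convex losses (Hazan and Kale, 2012). Recent lower bounds show that this is the right dimension-free rate (Aggarwal, 2026; Weibel et al., 2026). Strong convexity improves it to $O(T^{2/3})$ (Kretzu and Garber, 2021; Wan and Zhang, 2021).

Follow-the-perturbed-leader (FTPL) has $O(\sqrt T)$ regret for linear losses (Kalai and Vempala, 2005). Abernethy et al. (2014) analyze it through a Gaussian-smoothed potential and the trace of its Hessian, and we build on that viewpoint. Hazan and Minasyan (2020) extend FTPL to smooth losses by averaging independent perturbed leaders, an instance of Maurey's sampling argument (Pisier, 1981).

For convex domains, Yang et al. (2024) reduce the number of projections in universal OCO. They give each expert a quadratic loss centered at the submitted decision, and use the negative squared distance between the expert and that decision to absorb the meta-regret. We use a surrogate loss of this form, with sampled atoms in the role of experts.

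## 3 Technical Challenge and Our Key Ideas

We explain why two natural approaches fail, and then describe how to overcome their limitations.

### 3.1 Technical Challenge

**Failure of Deterministic Algorithms.** An obvious candidate is OGD followed by hard thresholding. No deterministic rule can work, even when $\kappa=1$. Let $d=p+1$ and $\mathcal U=\{e_1/d,\dots,e_d/d\}$. Every $x_t\in\mathcal X_p$ has a zero coordinate $j_t$, which can be computed in advance if the learner is deterministic. For the losses $f_t(x)=\frac12\|x\|^2-\langle e_{j_t},x\rangle$, the learner's total loss is nonnegative. Some index $j$ occurs at least $T/d$ times, and the atom $e_j/d$ has total loss at most $-T/(2d^2)$. The regret is therefore linear.

**Limits of the Standard Perturbation Analysis.** On a convex set, strong convexity makes the leader move by $O(1/t)$ per round. On a nonconvex set, it need not stabilize the leader at all: the function $\|u\|^2$ is constant on $\{-1,1\}$. Adding noise of scale $\sigma$ to the average loss vector restores stability. However, the standard analysis then charges, in round $t$,

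$$
\underbrace{O(D\sigma)}_{\text{bias}}+\underbrace{O\big(D/(t\sigma)\big)}_{\text{instability}}+\underbrace{O(D^2/p)}_{\text{sampling error}}.\tag{3}
$$

For every choice of $\sigma$, the first two terms add up to at least order $\sqrt T$ over time. For constant $p$, the third adds up to order $T$.

### 3.2 Key Ideas

Our plan is to replace $D^2$ in (3) by the actual variance of the sampled atoms, and to cancel all three terms with a negative multiple of that variance.

**Algorithm Design.** In round $t$, we choose a distribution $\nu_t$ on $\mathcal U$ and submit the mean $x_t$ of $p$ independent draws from it. We abbreviate $y(\nu_t),q(\nu_t),V(\nu_t)$ as $y_t,q_t,V_t$. After receiving $g_t$, we define

$$
\zeta_t=x_t-g_t/\lambda,\qquad \ell_t(v)=\tfrac12\|v\|^2-\langle\zeta_t,v\rangle .\tag{4}
$$

Up to an additive constant, $\lambda\ell_t(v)$ equals $\langle g_t,v\rangle+\frac\lambda2\|v-x_t\|^2$. The leader of $\ell_1,\dots,\ell_t$ over $\mathcal U$ is $\Pi_{\mathcal U}[z_t]$, where $z_t=\frac1t\sum_{i\le t}\zeta_i$. So the surrogate problem requires only projections. We take $\nu_t=\nu_{z_{t-1},\sigma_t}$, where

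$$
\nu_{z,\sigma}=\text{the law of }\ \Pi_{\mathcal U}[z+\sigma Z],\qquad Z\sim\mathcal N(0,I_d).
$$

**Theoretical Analysis.** Let $\ell_t(\nu_t)=\frac12q_t-\langle\zeta_t,y_t\rangle$ be the surrogate loss of a fresh draw from $\nu_t$. The played atoms are not fresh, since $\ell_t$ depends on them through $x_t$ and $g_t$. The next lemma weighs the cost of this dependence against the gain from averaging.

**Lemma 2.** *Let $\nu_t$ be any distribution on $\mathcal U$ determined by the first $t-1$ rounds. Under Assumption 2, for every $u\in\mathcal U$,*

$$
\mathbb E_t\big[f_t(x_t)-f_t(u)\big]\le\lambda\,\mathbb E_t\big[\ell_t(\nu_t)-\ell_t(u)\big]-\lambda\varepsilon V_t,\qquad \varepsilon=\frac{p-\kappa}{2p}.\tag{5}
$$

*Under Assumption 3, the same holds with $2\kappa-1$ in place of $\kappa$.*

For $p>\kappa$, the sampling error is gone and a negative term remains. To use this term, we need the following property of perturbed projections, which holds for every compact set.

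**Lemma 3.** *Let $z,\delta\in\mathbb R^d$ and $\sigma>0$. Put $V=V(\nu_{z,\sigma})$ and $b=\min\{\|\delta\|,\,w\|\delta\|_{\mathcal U}\}/\sigma$. Then*

$$
\mathbb E\big\langle Z,\Pi_{\mathcal U}[z+\sigma Z]\big\rangle\le w\sqrt V,\tag{6}
$$

*and every $1$-Lipschitz function $\phi:\mathcal U\to\mathbb R$ satisfies*

$$
\int\phi\,\mathrm d\nu_{z+\delta,\sigma}-\int\phi\,\mathrm d\nu_{z,\sigma}\le b\sqrt V+b^2D.\tag{7}
$$

With $\sigma_t$ of order $1/\sqrt t$, the bias and the instability are now of order $\sqrt{V_t/t}+1/t$. Since $\sqrt{V_t/t}-\varepsilon V_t\le1/(4\varepsilon t)$, round $t$ costs $O(1/t)$ whatever the value of $V_t$.

**Remark 1.** We never show that $V_t$ is small, and it need not be. It stays of order $D^2$ as long as two distant atoms are nearly tied. What matters is that (6) and (7) involve the variance *before* the shift by $\delta$, because this is the variance that appears in (5).

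## 4 Efficient Algorithms for OCO with Structured Decisions

We first give the algorithm that uses $p$ projections per round. We then remove the width from its bound, and finally show that the threshold on $p$ is exact.

### 4.1 Logarithmic Regret with $p$ Projections per Round

**Algorithm 1: Averaging Perturbed Projections**

1. **Input:** $p$, $\lambda$, $w$, $G$, $G_{\mathcal U}$, and any $z_0\in\mathcal U$.
2. **For** $t=1,\dots,T$:
   - Set $\sigma_t=\frac4\lambda\sqrt{G_{\mathcal U}\bar G/(wt)}$.
   - Draw independent $Z_{t,1},\dots,Z_{t,p}\sim\mathcal N(0,I_d)$.
   - Compute the atoms $u_{t,i}=\Pi_{\mathcal U}[z_{t-1}+\sigma_tZ_{t,i}]$.
   - Submit $x_t=\frac1p\sum_{i=1}^pu_{t,i}$ and receive $g_t$.
   - Set $\zeta_t=x_t-g_t/\lambda$ and $z_t=z_{t-1}+(\zeta_t-z_{t-1})/t$.

Apart from the projections, a round takes $O(pd)$ time, and the horizon need not be known. Lemma 3 yields the following bound on the surrogate regret.

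**Lemma 4.** *Let $A=16wG_{\mathcal U}\bar G/\lambda^2$. Under Assumption 1 and either Assumption 2 or 3, every run of Algorithm 1 satisfies, for all $u\in\mathcal U$,*

$$
\sum_{t=1}^T\big(\ell_t(\nu_t)-\ell_t(u)\big)\le\sum_{t=1}^T\left(2\sqrt{\frac{AV_t}{t}}+\frac{A}{2t}\right).
$$

Together with Lemma 2, this gives our main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Algorithm 1 plays in $\mathcal X_p$ and uses $p$ projections onto $\mathcal U$ per round. If $p>\kappa$, then*

$$
\mathbb E[\mathrm{Reg}_T]\le\frac{40\,p}{p-\kappa}\cdot\frac{wG_{\mathcal U}\min\{G,\,wG_{\mathcal U}\}}{\lambda}\,(1+\ln T).
$$

*If $p=\kappa$, then*

$$
\mathbb E[\mathrm{Reg}_T]\le12D\sqrt{wG_{\mathcal U}\bar G\,T}+\frac{8wG_{\mathcal U}\bar G}{\lambda}(1+\ln T).
$$

*Under Assumptions 1 and 3, both statements hold with $2\kappa-1$ in place of $\kappa$.*

**Remark 2.** For $p=\lceil2\kappa\rceil$, Theorem 1 and Lemma 1 give the following guarantees under Assumptions 1 and 2.

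- *Sparse vectors in a Euclidean ball.* A projection keeps the $s$ entries of largest magnitude and rescales if necessary. The decisions are $\lceil2\kappa\rceil s$-sparse, and the regret is $O\big(\frac{G^2}{\lambda}\sqrt{s\log(ed/s)}\,\log T\big)$. If only $\|\nabla f_t\|_\infty\le G_\infty$ is known, the regret is $O\big(\frac{G_\infty^2}{\lambda}s^2\log(ed/s)\log T\big)$.
- *Low-rank matrices in a Frobenius ball.* A projection needs only the top $r$ singular triples. The decisions have rank at most $\lceil2\kappa\rceil r$, and the regret is $O\big(\frac{G^2}{\lambda}\sqrt{r(m+n)}\,\log T\big)$.
- *Combinatorial sets $\mathcal U\subseteq\{0,1\}^d$.* Here $\|u\|^2$ is linear in $u$, so a projection is one linear optimization. The regret against the best integral solution is $O\big(\frac{G^2}{\lambda}\sqrt{\log|\mathcal U|}\,\log T\big)$.

**Remark 3.** One projection per round suffices on average. Hold each decision for $p$ rounds, and run Algorithm 1 on the averaged losses, which satisfy the same assumptions. This multiplies the bound by $p$ and adds at most $pG_{\mathcal U}D$ for an incomplete last block.

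**Remark 4.** Taking $f_t=f$ gives an offline method for every compact $\mathcal U$. It approaches or beats $\min_{\mathcal U}f$ with $\lfloor\kappa\rfloor+1$ atoms, regardless of the target accuracy $\epsilon$. Its iteration count is $\tilde O(1/\epsilon)$, whereas the methods of Axiotis and Sviridenko converge linearly on their specific structures.

### 4.2 Dimension-Free Minimax Regret

The width enters Theorem 1 through the Gaussian noise. Lemma 2 holds for any choice of $\nu_t$, so we can instead spend its negative term directly. Let $p>\kappa$, so that $\varepsilon\in(0,\frac12)$, and define

$$
J_z(\nu)=\langle z,y(\nu)\rangle-\tfrac12q(\nu)+\varepsilon V(\nu)
=\langle z,y(\nu)\rangle-(\tfrac12-\varepsilon)\,q(\nu)-\varepsilon\|y(\nu)\|^2.\tag{8}
$$

This has the form of the $Q$-aggregation criterion of Dai et al. (2012). It is a concave function of $(y,q)$, which ranges over $\mathrm{conv}\{(u,\|u\|^2):u\in\mathcal U\}$. Its Frank–Wolfe gap at $\nu$ is

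$$
\mathrm{gap}_z(\nu)=\max_{u\in\mathcal U}\Big\{\big\langle z-2\varepsilon y(\nu),\,u-y(\nu)\big\rangle-(\tfrac12-\varepsilon)\big(\|u\|^2-q(\nu)\big)\Big\}.\tag{9}
$$

The maximum is attained at $\Pi_{\mathcal U}\big[(z-2\varepsilon y(\nu))/(1-2\varepsilon)\big]$. Thus, one Frank–Wolfe step costs one projection.

**Algorithm 2** updates $z_t$ as in Algorithm 1, but chooses its atoms differently. Let $\rho=4G/\lambda$. In round $t$, it runs Frank–Wolfe on $J_{z_{t-1}}$ from a point mass until it finds a finitely supported $\nu_t$ with $\mathrm{gap}_{z_{t-1}}(\nu_t)\le\rho^2/t^2$. It then submits the mean of $p$ independent draws from $\nu_t$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $p>\kappa$. Algorithm 2 plays in $\mathcal X_p$, uses $O(t^2)$ projections in round $t$, and satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le\frac{24\,p}{p-\kappa}\cdot\frac{G^2}{\lambda}\,(1+\ln T).
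$$

*Under Assumptions 1 and 3, the same holds with $2\kappa-1$ in place of $\kappa$ throughout.*

**Remark 5.** Regret $\Omega(\frac{G^2}{\lambda}\log T)$ is unavoidable already for quadratic losses on an interval (Hazan and Kale, 2014). So for $p\ge2\kappa$, Theorem 2 is minimax optimal up to a universal constant.

### 4.3 Optimality of the Threshold

The next bound applies to a learner that knows $\mathcal U$, has unlimited computation, observes $f_t(x_t)$ as well as $g_t$, and may use unequal weights.

**Theorem 3.** *Let $0<\lambda\le\beta$, and let $p\le\kappa=\beta/\lambda$ and $T$ be positive integers. There is a set $\mathcal U$ with $D=\sqrt2$ and $w^2=O(\log(2pT))$ for which the following holds. For every randomized learner that plays convex combinations of at most $p$ atoms, there are quadratic losses, satisfying Assumption 2 and Assumption 1 with $G_{\mathcal U}=3\beta$, such that*

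$$
\mathbb E[\mathrm{Reg}_T]\ge\frac\lambda2\left[\Big(\frac\kappa p-1\Big)\Big(T-\frac14\Big)+\sqrt T\right].
$$

**Remark 6.** Consider regret bounds that hold for all compact sets and are polynomial in $w$, with $p,\lambda,\beta,G_{\mathcal U}$ fixed. By Theorems 1 and 3, the best possible exponent of $T$ is $0$ for $p>\kappa$, is $\frac12$ for $p=\kappa$, and is $1$ for $p<\kappa$. The lower bound is a worst-case statement over $\mathcal U$, and it relies on the losses being observed only at the played points.

## 5 Analysis

We prove Lemmas 2–4 and then Theorems 1–3. Lemma 1 is proved in Appendix A.

### 5.1 Proof of Lemma 2

We condition on the past and drop the index $t$. Since $x$ is the mean of $p$ independent draws from $\nu$,

$$
\mathbb E\,x=y,\qquad \mathbb E\|x-y\|^2=\frac Vp,\qquad \mathbb E\|x\|^2=q-\Big(1-\frac1p\Big)V.\tag{10}
$$

**(i) Under Assumption 2.** The function $\psi=f-\frac\lambda2\|\cdot\|^2$ is convex and $(\beta-\lambda)$-smooth, and $\nabla\psi(x)=-\lambda\zeta$. We bound $\psi(u+x-y)$ from below by convexity at $x$, and from above by smoothness at $u$:

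$$
\psi(x)-\lambda\langle\zeta,u-y\rangle\le\psi(u+x-y)\le\psi(u)+\langle\nabla\psi(u),x-y\rangle+\frac{\beta-\lambda}{2}\|x-y\|^2.
$$

The inner product on the right has mean zero. By (10),

$$
\mathbb E[\psi(x)-\psi(u)]\le\lambda\,\mathbb E\langle\zeta,u-y\rangle+\frac{(\beta-\lambda)V}{2p}.
$$

We add $\frac\lambda2(\mathbb E\|x\|^2-\|u\|^2)$ to both sides. Since $\ell(\nu)-\ell(u)=\frac12(q-\|u\|^2)+\langle\zeta,u-y\rangle$, this gives

$$
\mathbb E[f(x)-f(u)]\le\lambda\,\mathbb E[\ell(\nu)-\ell(u)]-\frac{\lambda V}{2}\Big(1-\frac1p-\frac{\kappa-1}{p}\Big),
$$

which is (5).

**(ii) Under Assumption 3.** Let $u_1,\dots,u_p$ be the draws. Obtain $x^{(i)}$ from $x$ by replacing $u_i$ with an independent draw $u_i'$. Because $u_i'$ is independent of $x$ and the pair $(x,x^{(i)})$ is exchangeable,

$$
\frac1p\mathbb E\langle\nabla f(x),u_i-y\rangle=\mathbb E\langle\nabla f(x),x-x^{(i)}\rangle=\frac12\mathbb E\langle\nabla f(x)-\nabla f(x^{(i)}),x-x^{(i)}\rangle\le\frac{\beta V}{p^2}.
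$$

Summing over $i$ yields $\mathbb E\langle g,x-y\rangle\le\beta V/p$. Also $\mathbb E\langle x,x-y\rangle=V/p$, so $-\mathbb E\langle\zeta,x-y\rangle\le(\kappa-1)V/p$. By (10),

$$
\mathbb E[\ell(x)-\ell(\nu)]=\tfrac12\big(\mathbb E\|x\|^2-q\big)-\mathbb E\langle\zeta,x-y\rangle\le-\frac{p-(2\kappa-1)}{2p}\,V.
$$

Finally, (1) and (4) give $f(x)-f(u)\le\langle g,x-u\rangle-\frac\lambda2\|x-u\|^2=\lambda(\ell(x)-\ell(u))$. Combining the last two bounds proves the claim. $\square$

### 5.2 Proof of Lemma 3

Let $(Z,u)$ be any random pair with $Z\sim\mathcal N(0,I_d)$ and $u\in\mathcal U$, and let $(Z',u')$ be an independent copy. By Definition 1 and the Cauchy–Schwarz inequality,

$$
\mathbb E\langle Z,u\rangle=\tfrac12\mathbb E\langle Z-Z',u-u'\rangle\le\tfrac12\sqrt{\mathbb E\|Z-Z'\|_{\mathcal U}^2}\,\sqrt{\mathbb E\|u-u'\|^2}\le w\sqrt{\mathbb E\|u-\mathbb Eu\|^2}.\tag{11}
$$

This proves (6). To prove (7), we replace the projection by a Gibbs distribution, differentiate along the segment from $z$ to $z+\delta$, and then pass to the limit.

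**Smoothing.** Fix a probability measure $\pi$ with support $\mathcal U$, and let $\tau>0$. For $a\in[0,1]$, draw $Z\sim\mathcal N(0,I_d)$, and then draw $u$ with density proportional to

$$
\exp\Big(\tau\big[\langle z+a\delta+\sigma Z,u\rangle-\tfrac12\|u\|^2\big]\Big)
$$

with respect to $\pi$. Let $\mathbb E^a$ denote the joint expectation, and put $V(a)=\mathbb E^a\|u-\mathbb E^au\|^2$. Let $\tilde u$ be a second draw, independent of $u$ given $Z$.

Since $\mathcal U$ is compact, the conditional mean of $\phi(u)$ given $Z$ is smooth in $(a,Z)$ and has bounded derivatives. Its gradient in $Z$ is $\tau\sigma\,\mathrm{Cov}(\phi(u),u\mid Z)$, and its derivative in $a$ is $\tau\,\mathrm{Cov}(\phi(u),\langle\delta,u\rangle\mid Z)$. Gaussian integration by parts therefore gives two expressions for the same derivative:

$$
\frac{\mathrm d}{\mathrm da}\mathbb E^a\phi(u)=\frac\tau2\,\mathbb E^a\big[(\phi(u)-\phi(\tilde u))\langle\delta,u-\tilde u\rangle\big]=\frac1\sigma\,\mathbb E^a\big[\phi(u)\langle\delta,Z\rangle\big].\tag{12}
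$$

Applying the same integration by parts to each coordinate of $u$ and summing gives

$$
\frac\tau2\,\mathbb E^a\|u-\tilde u\|^2=\frac1\sigma\,\mathbb E^a\langle Z,u\rangle.\tag{13}
$$

**Bounding the derivative.** As $\phi$ is $1$-Lipschitz, $\phi(u)$ has variance at most $V(a)$. The variable $\langle\delta,Z\rangle$ has mean zero and variance $\|\delta\|^2$. So the last expression in (12) is at most $\|\delta\|\sqrt{V(a)}/\sigma$.

The middle expression in (12) is at most $\frac\tau2\|\delta\|_{\mathcal U}\,\mathbb E^a\|u-\tilde u\|^2$. By (13) and (11), this is at most $w\|\delta\|_{\mathcal U}\sqrt{V(a)}/\sigma$. Hence, for every $1$-Lipschitz $\phi$,

$$
\frac{\mathrm d}{\mathrm da}\mathbb E^a\phi(u)\le b\sqrt{V(a)}.\tag{14}
$$

**Controlling the variance along the segment.** Let $M(a)=\mathbb E^a\|u-\mathbb E^0u\|^2$. Then $V(a)\le M(a)$ and $M(0)=V(0)$. Since $\mathbb E^0u\in\mathrm{conv}\,\mathcal U$, the map $v\mapsto\|v-\mathbb E^0u\|^2$ is $2D$-Lipschitz on $\mathcal U$. Thus (14) gives $M'(a)\le2Db\sqrt{M(a)}$.

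For every $\eta>0$, it follows that $\sqrt{M+\eta}$ has derivative at most $Db$. Letting $\eta\to0$, we get $\sqrt{V(a)}\le\sqrt{V(0)}+Db$ on $[0,1]$. Integrating (14) yields

$$
\mathbb E^1\phi(u)-\mathbb E^0\phi(u)\le b\sqrt{V(0)}+b^2D.\tag{15}
$$

**Passing to the limit.** The convex function $v\mapsto\max_{u\in\mathcal U}\{\langle v,u\rangle-\frac12\|u\|^2\}$ is differentiable almost everywhere, and each maximizer is a subgradient. So for $a\in\{0,1\}$, the nearest atom to $z+a\delta+\sigma Z$ is almost surely unique.

Fix such a $Z$ and an open neighborhood $N$ of that atom. By compactness, the bracket in the exponent is below its maximum by at least some $c>0$ on $\mathcal U\setminus N$. It is within $c/2$ of its maximum on a set of positive $\pi$-measure. The Gibbs probability of $\mathcal U\setminus N$ is therefore $O(e^{-\tau c/2})$ as $\tau\to\infty$.

By dominated convergence, the left side of (15) tends to the left side of (7), and $V(0)$ tends to $V$. $\square$

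### 5.3 Proof of Lemma 4

Let $h_t=\zeta_t-z_{t-1}$, so that $z_t=z_{t-1}+h_t/t$. For $t\ge2$, the vector $h_t$ is the average over $i<t$ of $(x_t-x_i)-(g_t-g_i)/\lambda$. For $t=1$, it equals $(x_1-z_0)-g_1/\lambda$. Assumption 1 and (2) imply

$$
\|h_t\|\le 4G/\lambda,\qquad \|h_t\|_{\mathcal U}\le4G_{\mathcal U}/\lambda.\tag{16}
$$

Define the potential

$$
\Psi(z,\sigma)=\mathbb E\max_{v\in\mathcal U}\big\{\langle z+\sigma Z,v\rangle-\tfrac12\|v\|^2\big\},\qquad P_t=t\,\Psi(z_t,\sigma_t),\qquad P_0=0,
$$

where the expectation is over $Z$ alone. The function $\Psi$ is convex and even in $\sigma$, so it is nondecreasing for $\sigma\ge0$. In particular,

$$
P_T\ge T\,\Psi(z_T,0)\ge T\big(\langle z_T,u\rangle-\tfrac12\|u\|^2\big)=-\sum_{t=1}^T\ell_t(u).\tag{17}
$$

Since $\sigma_t$ decreases with $t$, we also have $P_{t-1}\ge(t-1)\Psi(z_{t-1},\sigma_t)$. Hence

$$
P_t-P_{t-1}\le\Psi(z_{t-1},\sigma_t)+t\big[\Psi(z_t,\sigma_t)-\Psi(z_{t-1},\sigma_t)\big].\tag{18}
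$$

For the first term, (6) gives

$$
\Psi(z_{t-1},\sigma_t)\le\langle z_{t-1},y_t\rangle-\tfrac12q_t+\sigma_tw\sqrt{V_t}.
$$

For the second term, let $y_t^+=y(\nu_{z_t,\sigma_t})$. For each $Z$, we use the maximizer at $z_t$ as a candidate at $z_{t-1}$. This shows that the second term is at most $\langle h_t,y_t^+\rangle$. Substituting both bounds into (18), and using $z_{t-1}+h_t=\zeta_t$, we obtain

$$
P_t-P_{t-1}\le-\ell_t(\nu_t)+\underbrace{\sigma_tw\sqrt{V_t}}_{\text{bias}}+\underbrace{\langle h_t,y_t^+-y_t\rangle}_{\text{instability}}.\tag{19}
$$

By the choice of $\sigma_t$, the bias equals $\sqrt{AV_t/t}$.

For the instability, we apply (7) with $z=z_{t-1}$ and $\delta=h_t/t$. The function $\langle h_t,\cdot\rangle$ is $\|h_t\|_{\mathcal U}$-Lipschitz on $\mathcal U$, and (16) gives

$$
b\le\frac{4\bar G}{\lambda t\sigma_t}=\sqrt{\frac{w\bar G}{G_{\mathcal U}\,t}}.
$$

Together with (2), this yields

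$$
\langle h_t,y_t^+-y_t\rangle\le\frac{4G_{\mathcal U}}{\lambda}\left(\sqrt{\frac{w\bar GV_t}{G_{\mathcal U}\,t}}+\frac{w\bar G}{G_{\mathcal U}\,t}\cdot\frac{2G_{\mathcal U}}{\lambda}\right)=\sqrt{\frac{AV_t}{t}}+\frac{A}{2t}.
$$

Summing (19) over $t$ and applying (17) finishes the proof. $\square$

### 5.4 Proof of Theorem 1

Let $u$ minimize $\sum_tf_t$ over $\mathcal U$. It is deterministic, because the losses are fixed in advance. Lemmas 2 and 4 give

$$
\mathbb E[\mathrm{Reg}_T]\le\lambda\sum_{t=1}^T\mathbb E\left[2\sqrt{\frac{AV_t}{t}}-\varepsilon V_t+\frac{A}{2t}\right].\tag{20}
$$

**(i) When $p>\kappa$.** We have $\varepsilon>0$ and $2\sqrt{AV_t/t}-\varepsilon V_t\le A/(\varepsilon t)$. Therefore,

$$
\mathbb E[\mathrm{Reg}_T]\le\lambda A\Big(\frac{2p}{p-\kappa}+\frac12\Big)(1+\ln T)\le\frac{40\,p}{p-\kappa}\cdot\frac{wG_{\mathcal U}\bar G}{\lambda}(1+\ln T).
$$

**(ii) When $p=\kappa$.** We have $\varepsilon=0$. Using $V_t\le D^2/2$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ in (20),

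$$
\mathbb E[\mathrm{Reg}_T]\le2\sqrt2\,\lambda D\sqrt{AT}+\frac{\lambda A}{2}(1+\ln T).
$$

Substituting $A$ and using $8\sqrt2\le12$ gives the stated bound.

Under Assumption 3, only the value of $\varepsilon$ changes. $\square$

### 5.5 Proof of Theorem 2

**Number of projections.** We use Theorem 2 of Jaggi (2013). It states that, among the first $K\ge2$ Frank–Wolfe iterates with step sizes $2/(k+2)$, some iterate has gap at most $\frac{27}{4}C/(K+2)$. Here $C$ is the curvature constant, that is, the supremum of $2/\gamma^2$ times the linearization error of a step of size $\gamma$.

For (8), this error is at most $\varepsilon\gamma^2D^2$. So $C\le2\varepsilon D^2\le\rho^2/4$ by (2), and $K=2t^2$ steps suffice to reach a gap of $\rho^2/t^2$.

**Regret.** Let $\Phi(z)=\max_\nu J_z(\nu)$. Taking $\nu$ to be the point mass at $u\in\mathcal U$ shows that $T\Phi(z_T)\ge-\sum_t\ell_t(u)$.

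We expand the quadratic (8) around $\nu_t$ and bound its linear part by (9). For every $\nu$, this gives

$$
J_{z_{t-1}}(\nu)\le J_{z_{t-1}}(\nu_t)+\frac{\rho^2}{t^2}-\varepsilon\|y(\nu)-y_t\|^2.
$$

The bound $\|h_t\|\le\rho$ from (16) still holds, and $J_{z_t}(\nu)=J_{z_{t-1}}(\nu)+\langle h_t,y(\nu)\rangle/t$. Maximizing over $\nu$,

$$
\Phi(z_t)\le J_{z_{t-1}}(\nu_t)+\frac{\langle h_t,y_t\rangle}{t}+\frac{\rho^2}{t^2}\Big(1+\frac1{4\varepsilon}\Big).
$$

Moreover, $\Phi(z_{t-1})\ge J_{z_{t-1}}(\nu_t)$ and $J_{z_{t-1}}(\nu_t)+\langle h_t,y_t\rangle=-\ell_t(\nu_t)+\varepsilon V_t$. Hence

$$
t\,\Phi(z_t)-(t-1)\Phi(z_{t-1})\le-\ell_t(\nu_t)+\varepsilon V_t+\frac{\rho^2}{t}\Big(1+\frac1{4\varepsilon}\Big).
$$

We sum over $t$ and substitute into Lemma 2. The variance terms cancel, leaving

$$
\mathbb E[\mathrm{Reg}_T]\le\frac{16G^2}{\lambda}\Big(1+\frac{p}{2(p-\kappa)}\Big)(1+\ln T)\le\frac{24\,p}{p-\kappa}\cdot\frac{G^2}{\lambda}(1+\ln T).
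$$

Under Assumption 3, the same argument applies with the corresponding $\varepsilon$. $\square$

### 5.6 Proof of Theorem 3

Let $n=4pT^2$, $d=2n$ and $\mathcal U=\{e_1,\dots,e_d\}$. Lemma 1 gives $w^2=O(\log(2pT))$. Let $\theta\in\mathbb R^d$ equal $1$ on the first $n$ coordinates and $-1$ on the others.

Draw an index $i$ uniformly from the first half of the coordinates, an index $j$ uniformly from the second half, and uniform signs $\xi_1,\dots,\xi_T$, all independently. Define

$$
f_t(x)=\frac\beta2\|x\|^2-\frac{\beta-\lambda}{2}\big(\langle e_i,x\rangle^2+\langle e_j,x\rangle^2\big)+\lambda\xi_t\langle\theta,x\rangle.
$$

The Hessian is diagonal with entries in $\{\lambda,\beta\}$, so Assumption 2 holds. On the simplex, all entries of the gradient lie in $[-\lambda,\beta+\lambda]$. Hence $\|\nabla f_t(x)\|_{\mathcal U}\le(\beta+2\lambda)/\sqrt2\le3\beta$.

**Loss of the learner.** Consider the reference losses $f_t^0(x)=\frac\beta2\|x\|^2+\lambda\xi_t\langle\theta,x\rangle$. They have the same value and gradient as $f_t$ at every point whose support avoids $i$ and $j$.

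Run the learner on the reference losses with the same internal randomness. Its decisions use at most $pT$ coordinates in total, and these are independent of $(i,j)$. They include $i$ or $j$ with probability at most $pT/n=1/(4T)$. Outside this event, the two runs coincide by induction on $t$.

A point of the simplex with at most $p$ nonzero entries has $\|x\|^2\ge1/p$. So outside the event above, the quadratic part of $f_t(x_t)$ is at least $\beta/(2p)$ in every round. On that event, it is still nonnegative. The linear part has mean zero, since $\xi_t$ is independent of $x_t$. Therefore,

$$
\mathbb E\sum_{t=1}^Tf_t(x_t)\ge\Big(T-\frac14\Big)\frac{\beta}{2p}.
$$

**Loss of the comparator.** The better of $e_i$ and $e_j$ has total loss $\lambda T/2-\lambda|\sum_t\xi_t|$. Khinchin's inequality with the optimal constant gives $\mathbb E|\sum_t\xi_t|\ge\sqrt{T/2}$ (Szarek, 1976). Consequently,

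$$
\mathbb E[\mathrm{Reg}_T]\ge\frac\lambda2\left[\Big(\frac\kappa p-1\Big)\Big(T-\frac14\Big)+\sqrt{2T}-\frac14\right].
$$

We have $\sqrt{2T}-\frac14\ge\sqrt T$. The bound holds on average over $(i,j,\xi)$, so it holds for some fixed choice of them. $\square$

## 6 Conclusion and Future Work

We have shown that, with gradient feedback, $p$ atoms per decision guarantee logarithmic regret over every compact set exactly when $p$ exceeds the condition number. The rate is attained by averaging $p$ perturbed projections, and more projections make it dimension-free.

Several questions remain. We do not know whether the width factor in Theorem 1 is necessary when only a constant number of projections per round is allowed. Our algorithms also assume exact projections, which excludes sets such as low-rank tensors, where only approximate projections are tractable. Finally, they take $\lambda$ as an input, and it would be useful to adapt to it without additional projections.

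## Appendix A: Proof of Lemma 1

The choice $w^2=d$ is valid because $\|Z\|_{\mathcal U}\le\|Z\|$.

Suppose that all differences of atoms lie in a union of $N$ subspaces of dimension $k$, with orthogonal projectors $Q_1,\dots,Q_N$. Then $\|Z\|_{\mathcal U}\le\max_l\|Q_lZ\|$, and $\mathbb E\exp(\|Q_lZ\|^2/4)=2^{k/2}$. By Jensen's inequality,

$$
\mathbb E\|Z\|_{\mathcal U}^2\le4\ln\big(N2^{k/2}\big)=4\ln N+2k\ln2 .
$$

For a finite set, take $k=1$ and $N\le|\mathcal U|^2$. For sparse atoms, take $k=2s$ and $N=\binom d{2s}\le(ed/(2s))^{2s}$. These give the first two listed bounds.

For matrices, a difference of atoms has rank at most $2r$, so $\|Z\|_{\mathcal U}\le\sqrt{2r}\,\|Z\|_{\mathrm{op}}$. We have $\mathbb E\|Z\|_{\mathrm{op}}\le\sqrt m+\sqrt n$ (Davidson and Szarek, 2001), and $\mathrm{Var}\,\|Z\|_{\mathrm{op}}\le1$ by the Gaussian Poincaré inequality. Thus $\mathbb E\|Z\|_{\mathrm{op}}^2\le3(m+n)$, which gives the last bound. $\square$
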